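# The Price of Variance Reduction: A Sharp Asymptotic Variance–Tail Trade-off in Error Estimation from Positive, Negative and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the class prior is known, unlabeled data almost always lower the variance of the supervised risk estimator. We ask whether this gain extends to tail probabilities, for the zero-one risk of a fixed classifier and unlimited unlabeled data. Suppose that the variance can be lowered, that both class-wise error rates lie in \((0,1)\), and that the rate of positive predictions lies outside the closed interval between the two class priors. We show that a distribution with these error rates has a *twin* with the same input marginal, such that any estimator that thins the tail facing the twin thickens the opposite tail at the twin. We then find the least asymptotic variance of locally asymptotically unbiased estimators whose tails, with \(n\) labels, are at most \(e^{(\kappa+o(1))\sqrt n}\) times the supervised ones. A clipped estimator attains it. A factor \(e^{o(\sqrt n)}\) permits no variance reduction, while the existing combined estimators incur a factor \(e^{\Omega(n)}\). We also give consequences for choosing between two nested classifiers and for empirical risk minimization.

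## 1 Introduction

The risk of a binary classifier can be estimated without bias from positive and negative (PN) data, or from one class and unlabeled data [2]. Sakai, du Plessis, Niu and Sugiyama [1] combined these estimators into *PNU estimators*. Their Theorem 3 says that, with unlimited unlabeled data, a suitable combination has smaller variance than the PN estimator unless the two classes contribute equally to that variance. They suggested that this may improve hyper-parameter selection, and left open how to choose the weight when the class-wise variances differ.

Later work has strengthened the variance guarantee. Hirose, Irobe and Kanamori [3] minimize the variance over a larger linear family. For randomly labeled data, there are estimators whose asymptotic variance never exceeds the supervised one [4, 5], although estimating the weight has a finite-sample cost [6]. Other limits on semi-supervised learning concern worst-case sample complexity [7] or surrogate losses under the worst labeling [8].

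However, a wrong selection is a tail event, and these results do not say whether a smaller variance can be had without heavier tails. We answer this question for the zero-one loss, which is the loss used for validation in [1].

Our key observation is that two distributions can share their input marginal and have a likelihood ratio that is an increasing function of the PN estimator. We call them *twins*. Let \(\pi\) be the class prior and \(m\) the rate of positive predictions. Assume that the error rates lie in \((0,1)\) and that \(m\) is outside the closed interval between \(\pi\) and \(1-\pi\). Then a twin exists *exactly when* Theorem 3 of [1] promises a gain, and in that case we prove the following.

- At every sample size, no estimator improves the tail facing the twin without worsening the opposite tail at the twin (Theorem 2).
- Every PNU estimator with a fixed nonzero weight inflates a tail probability by \(e^{\Omega(n)}\). So does the one with the estimated optimal weight (Proposition 4).
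- For locally asymptotically unbiased estimators, any first-order variance reduction costs a factor \(e^{\Omega(\sqrt n)}\). We find the whole trade-off curve and an estimator that attains it (Theorem 5).

The tools are classical: the Neyman–Pearson lemma [12], exponential tilting [13], and a two-point constrained-risk argument in the spirit of Brown and Low [10]. Clipping a correction goes back to the limited translation rules of Efron and Morris [11]. Kester and Kallenberg [9] studied the related failure of large-deviation efficiency in curved families. To our knowledge, the twins, their link to the exception in [1], and the trade-off curve are new.

Section 2 fixes the setting, and Section 3 introduces twins and our estimator. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

In this section, we set up the estimation problem and recall the estimators of [1].

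### 2.1 Problem Settings

Let \(\pi\in(0,1)\) be the known class prior and \(\bar\pi=1-\pi\). We observe \(n_+=\alpha n\) points from \(p_+\) and \(n_-=\beta n\) points from \(p_-\), all independent, where \(\alpha,\beta>0\) and \(\alpha+\beta=1\). In limits, \(\alpha\) is fixed. Put
\[
a=\pi/\alpha,\qquad b=\bar\pi/\beta .
\]

Fix a classifier \(g\) with values \(\pm1\). An *estimator* is any possibly randomized function of the labeled data. It may depend on \(\pi\), \(g\) and the marginal \(p=\pi p_++\bar\pi p_-\). Our lower bounds therefore cover any number of unlabeled points.

Let \(m=p(g=+1)\in(0,1)\), and let \(u=p_+(g=-1)\) and \(v=p_-(g=+1)\) be the error rates. The risk is \(R(u,v)=\pi u+\bar\pi v\). The nondegenerate error rates compatible with \(p\) form the segment
\[
\Theta=\{\theta=(u,v)\in(0,1)^2:\ \pi u-\bar\pi v=\pi-m\}.
\]
Each \(\theta\in\Theta\) is realized, with marginal \(p\), by
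\[
\begin{aligned}
p_+&=u\,p(\cdot\mid g=-1)+(1-u)\,p(\cdot\mid g=+1),\\
p_-&=(1-v)\,p(\cdot\mid g=-1)+v\,p(\cdot\mid g=+1).
\end{aligned}\tag{1}
\]
We write \(P_\theta\) and \(E_\theta\) for sampling from (1).

Let \(K_+\) and \(K_-\) count the errors of \(g\) in the two samples, and put \(\hat u=K_+/n_+\) and \(\hat v=K_-/n_-\). The estimators of [1] and our own use the labeled data only through these counts. For them, a statement about \(P_\theta\) holds for every distribution with error rates \(\theta\). For estimators that inspect the inputs further, our lower bounds hold at the distributions (1).

### 2.2 PN and PNU Estimators

The PN estimator and a statistic of mean zero are
\[
\hat R=\pi\hat u+\bar\pi\hat v=\frac{aK_++bK_-}{n},\qquad Z=\pi\hat u-\bar\pi\hat v-(\pi-m).
\]
With unlimited unlabeled data, the estimators of [1] with mixing parameter \(\gamma\) become
\[
\hat R_t=\hat R+tZ,
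\]
where \(t=1-\gamma\) for PNPU and \(t=\gamma-1\) for PNNU.

Let \(\psi_+=\pi a\,u(1-u)\) and \(\psi_-=\bar\pi b\,v(1-v)\). Then \(n\operatorname{Var}\hat R_t=(1+t)^2\psi_++(1-t)^2\psi_-\). Its value at \(t=0\), its minimizer and its minimum are
\[
V_{\rm pn}=\psi_++\psi_-,\qquad t^*=\frac{\psi_--\psi_+}{\psi_++\psi_-},\qquad V_{\rm pnu}=\frac{4\psi_+\psi_-}{\psi_++\psi_-}.\tag{2}
\]
The removable variance is \(\tau^2=V_{\rm pn}-V_{\rm pnu}=n\operatorname{Var}(t^*Z)\), with \(\tau\ge0\). It is positive unless \(\psi_+=\psi_-\), which is Theorem 3 of [1].

## 3 Twins and a Clipped PNU Estimator

In this section, we describe the obstruction and then an estimator built around it.

### 3.1 Twin Distributions

For \(\theta=(u,v)\in\Theta\) and \(s\in\mathbb R\), define \(\theta[s]=(u_s,v_s)\) by
\[
\operatorname{logit}u_s=\operatorname{logit}u+as,\qquad \operatorname{logit}v_s=\operatorname{logit}v+bs .
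\]
We call \(\theta'=\theta[s]\) a *twin of \(\theta\) with shift \(s\)* if \(s\ne0\) and \(\theta'\in\Theta\). Then \(\theta\) is a twin of \(\theta'\) with shift \(-s\), and \(R(\theta')-R(\theta)\) has the sign of \(s\).

Under (1), the law of an input given its prediction does not depend on \(\theta\). The likelihood ratio of the full data is thus proportional to \(e^{s(aK_++bK_-)}\), that is,
\[
\frac{dP_{\theta'}}{dP_\theta}=\frac{e^{sn\hat R}}{E_\theta e^{sn\hat R}}.\tag{3}
\]

**Lemma 1.** *Every \(\theta\in\Theta\) has at most two twins. If*
\[
(m-\pi)(m-\bar\pi)>0,\tag{4}
\]
*then \(\theta\) has exactly one twin when \(\psi_+\ne\psi_-\), and none when \(\psi_+=\psi_-\).*

The proof is in Appendix A. For balanced classes, (4) only excludes \(m=1/2\). For imbalanced classes, it includes every classifier that predicts the minority class less often than that class occurs.

### 3.2 Algorithm

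Let \(G\) be standard normal, and let \(\operatorname{clip}_C\) be the projection onto a closed interval \(C\) with \(0\) in its interior. For \(\tau\geq0\), there is a unique \(\mu=\mu(\tau,C)\) with
\[
E\operatorname{clip}_C(\tau G+\mu)=0 .
\]
Indeed, for \(\tau>0\) the left side is continuous, strictly increasing in \(\mu\), and changes sign. For \(\tau=0\) the only solution is \(\mu=0\).

Given a budget \(\kappa>0\), put \(M=\ln n\) and use the convention \(\kappa/0=\infty\). The estimator \(T^\kappa\) is computed as follows.

1. If \((\hat u,\hat v)\notin[1/M,1-1/M]^2\), return \(\hat R\).
2. For \(\vartheta=(u,v)\in\Theta\), put
\[
\sigma_1=\frac{\operatorname{logit}\hat u-\operatorname{logit}u}{a},\qquad \sigma_2=\frac{\operatorname{logit}\hat v-\operatorname{logit}v}{b},
\]
and compute
\[
\begin{aligned}
\hat\lambda_1&=\sup_{\vartheta\in\Theta}\big[\min(\sigma_1,\sigma_2)-M|\sigma_1-\sigma_2|\big]_+,\\
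\hat\lambda_2&=\sup_{\vartheta\in\Theta}\big[\min(-\sigma_1,-\sigma_2)-M|\sigma_1-\sigma_2|\big]_+ .
\end{aligned}
\]
If either exceeds \(M\), return \(\hat R\).
3. Put \(\hat C=[-\min(M,\kappa/\hat\lambda_2),\ \min(M,\kappa/\hat\lambda_1)]\). Let \(\hat t\) and \(\hat\tau\) be \(t^*\) and \(\tau\) evaluated at \((\hat u,\hat v)\). Return
\[
T^\kappa=\hat R+n^{-1/2}\operatorname{clip}_{\hat C}\!\big(\sqrt n\,\hat tZ+\mu(\hat\tau,\hat C)\big).
\]

Step 2 estimates the shifts to twins of lower and of higher risk. Step 3 limits the PNU correction in each direction that could harm a twin, and recenters it.

## 4 Theoretical Analyses

In this section, we show that tail gains must be paid for, compute the least price of a variance gain, and then turn to selection and learning.

### 4.1 Tail Analysis

The three results of this subsection are proved in Appendix B.

**Theorem 2.** *Let \(\theta'\) be a twin of \(\theta\) with shift \(s\). The following hold for every sample size and every estimator \(T\).*

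*(a) If \(s>0\), then for all real \(r,r'\),*
\[
P_\theta(T\ge r)\le P_\theta(\hat R\ge r')\quad\Longrightarrow\quad P_{\theta'}(T<r)\ge P_{\theta'}(\hat R<r').
\]
*If the first inequality is strict, so is the second. For \(s<0\), the same holds after reversing the inequalities inside the probabilities.*

*(b) If \(T\) is unbiased at \(\theta'\), then \(E_\theta e^{snT}\ge E_\theta e^{sn\hat R}\), with equality only if \(T=\hat R\) almost surely.*

Thus, under (4), whenever PNU wins for the squared error, the PN estimator is the unique best unbiased estimator for another convex loss. This remains true if the competitor is designed for the given \(\theta\).

The exchange in (a) is very unfavorable for small deviations. The large-deviation rate function of \(\hat R\) is
\[
J_\theta(r)=\sup_\lambda\{\lambda r-\Lambda_\theta(\lambda)\},\qquad \Lambda_\theta(\lambda)=\alpha\ln(1-u+ue^{a\lambda})+\beta\ln(1-v+ve^{b\lambda}).
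\]

**Corollary 3.** *Let \(\theta'\) be a twin of \(\theta\) with shift \(s>0\), and let \(R(\theta)<r<r'<R(\theta')\). If \(P_\theta(T_n\ge r)\le e^{-nJ_\theta(r')+o(n)}\), then \(P_{\theta'}(T_n<r)\ge e^{-nJ_{\theta'}(r')-o(n)}\). The exponent lost at \(\theta'\) is therefore at least*
\[
J_{\theta'}(r)-J_{\theta'}(r')=s(r'-r)-\big(J_\theta(r')-J_\theta(r)\big)>0 .
\]

For example, take \(r=R(\theta)+\varepsilon\) and \(r'=R(\theta)+q\varepsilon\) with fixed \(q>1\). The exponent gained at \(\theta\) is \(O(\varepsilon^2)\). The exponent lost at the twin is at least \(s(q-1)\varepsilon-O(\varepsilon^2)\).

Define the *tail cost* \(\rho_n(T)\) as the least \(\rho\ge0\) such that, for all \(\theta\in\Theta\) and \(r\in\mathbb R\),
\[
P_\theta(T\ge r)\le e^\rho P_\theta(\hat R\ge r),\qquad P_\theta(T\le r)\le e^\rho P_\theta(\hat R\le r).\tag{5}
\]
It is infinite if no such \(\rho\) exists.

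**Proposition 4.** *Let \(\theta'\) be a twin of \(\theta\) with shift \(s>0\). Let \(T=\hat R+t(\hat u,\hat v)Z\), where \(t(\cdot)\) is a fixed function, continuous at \(\theta'\), with \(t(\theta')\ne0\). Then, for some \(c>0\) and all large \(n\),*
\[
P_\theta\big(T>R(\theta')\big)\ge e^{cn}P_\theta\big(\hat R\ge R(\theta')\big).
\]
*For \(s<0\), the same holds for lower tails. In both cases \(\rho_n(T)\ge cn\).*

This covers every fixed \(\gamma<1\). Under (4) it also covers the plug-in weight \(\hat t\), because Lemma 1 applied to \(\theta'\) gives \(t^*(\theta')\ne0\).

### 4.2 The Optimal Trade-off

Call \(T_n\) *locally asymptotically unbiased at \(\theta\)* if
\[
\sqrt n\,\big(E_{\theta_n}T_n-R(\theta_n)\big)\to0\quad\text{whenever }\theta_n\in\Theta\text{ and }\theta_n=\theta+O(n^{-1/2}).
\]
All unbiased estimators qualify.

Let \(\lambda_1\) be the largest \(|s|\) over twins of \(\theta\) with \(s<0\), and let \(\lambda_2\) be the largest \(s\) over twins with \(s>0\). Each is zero if there is no such twin. Put
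\[
C=[-\kappa/\lambda_2,\ \kappa/\lambda_1],\qquad \omega=\operatorname{clip}_C\big(\tau G+\mu(\tau,C)\big),\qquad V_\kappa(\theta)=V_{\rm pnu}+E(\omega-\tau G)^2 .
\]

**Theorem 5.** *Let \(m\notin\{\pi,\bar\pi\}\) and \(\kappa>0\).*

*(a) If \(\rho_n(T_n)\le(\kappa+o(1))\sqrt n\) and \(T_n\) is locally asymptotically unbiased at \(\theta\in\Theta\), then*
\[
\liminf_{n\to\infty}\ nE_\theta\big(T_n-R(\theta)\big)^2\ge V_\kappa(\theta).
\]

*(b) We have \(\rho_n(T^\kappa)\le\kappa\sqrt n+O(\ln^5n)\). At every \(\theta\in\Theta\), the estimator \(T^\kappa\) is locally asymptotically unbiased and \(nE_\theta(T^\kappa-R(\theta))^2\to V_\kappa(\theta)\).*

*(c) Suppose that (4) holds and \(\psi_+\ne\psi_-\), and let \(s\) be the shift of the unique twin. Then*
\[
V_\kappa(\theta)=V_{\rm pnu}+\tau^2\operatorname{Var}\big[\min(G,z)\big],\qquad\text{where}\quad E(G-z)_+=\frac{\kappa}{|s|\tau}.\tag{6}
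\]

**Sketch of proof (full proof in Appendix C).** By (3), the tail constraint at a twin bounds an exponential moment of \(W=\sqrt n(T-\hat R)\) at \(\theta\). This confines \(W\) to \(C\) asymptotically. Local unbiasedness makes \(W\) centered and uncorrelated with the optimal PNU estimator. The problem then reduces to approximating \(\tau G\) by a centered variable with values in \(C\). For (b), we compare the probability of each count pair with that of a nearby pair at which the PN estimator is at least as extreme.

In (6), \(V_\kappa\to V_{\rm pn}\) as \(\kappa\to0\). Under the assumptions of (c), a locally asymptotically unbiased estimator with tail cost \(o(\sqrt n)\) therefore obtains *none* of the variance reduction. Moreover, \(V_\kappa>V_{\rm pnu}\) for every finite \(\kappa\), so a cost of \(O(\sqrt n)\) never buys all of it.

A slightly larger cost does. With \(\kappa=\ln^2n\), Step 3 uses \(\hat C=[-M,M]\), and the proof of (b) gives variance \(V_{\rm pnu}\) at cost \(O(\sqrt n\ln^2n)\). This keeps the whole gain of [1], needs no knowledge of the class-wise variances, and loses no large-deviation exponent.

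Finally, if \(\theta\) has no twin, then \(C=\mathbb R\) and \(V_\kappa=V_{\rm pnu}\) for all \(\kappa>0\). Twins are thus the only obstruction at this scale.

### 4.3 Selection and Learning

The two results of this subsection are proved in Appendix D.

Let \(g_0\le g_1\) be classifiers, such as two thresholds on one score. Suppose that they disagree on a set of mass \(0<m<\min(\pi,\bar\pi)\), and let \(g=+1\) exactly on that set. The risk of \(g_1\) minus that of \(g_0\) is \(R(\theta)-\pi\). Supervised validation therefore compares \(\hat R\) with \(\pi\), and PNU validation compares \(\hat R_t\) with \(\pi\). The classifiers tie at
\[
\theta_0=\Big(1-\frac m{2\pi},\ \frac m{2\bar\pi}\Big).
\]

**Theorem 6.** *Suppose that \(\psi_+\ne\psi_-\) at \(\theta_0\), and let \(\theta'\) be its twin.*

*(a) For every fixed \(t\ne0\), PNU validation errs at \(\theta'\) at least \(e^{\Omega(n)}\) times as often as supervised validation.*

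*(b) Consider any selection rule that picks each classifier with probability tending to \(1/2\) at \(\theta_0\), and that errs at \(\theta'\) at most \(e^{o(\sqrt n)}\) times as often as supervised validation. Along every sequence \(\theta_n=\theta_0+O(n^{-1/2})\) in \(\Theta\), it agrees with supervised validation with probability tending to one.*

By the central limit theorem, the weight \(t^*(\theta_0)\) does resolve near-ties better than supervised validation, as [1] anticipated. Part (b) shows that no rule that is fair at the tie obtains such a gain without a large relative loss at the twin.

The inflated probabilities above are exponentially small. When a learner makes many local decisions, the same effect changes the polynomial order of its excess risk.

**Theorem 7.** *Suppose that \(\alpha\ne\pi\). There is a sequence of distributions with prior \(\pi\), and of classes of VC dimension of order \(n/\ln n\), with the following properties. Minimizing the PN estimate gives expected excess zero-one risk \(n^{-1/2+o(1)}\). For every fixed \(t\in[-1,1]\setminus\{0\}\), minimizing the PNU estimate with the exact marginal gives expected excess risk at least \(n^{-1/2+c}\) for large \(n\), where \(c=c(t)>0\).*

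## 5 Illustration

Take \(\pi=\alpha=3/8\), so that \(a=b=1\), and take \(m=11/32\). The following two points lie in \(\Theta\).

| | \(u\) | \(v\) | Risk | \(\psi_+\) | \(\psi_-\) | \(t^*\) |
|---|---|---|---|---|---|---|
| \(\theta\) | \(1/4\) | \(1/10\) | \(5/32\) | \(9/128\) | \(9/160\) | \(-1/9\) |
| \(\theta'\) | \(1/2\) | \(1/4\) | \(11/32\) | \(3/32\) | \(15/128\) | \(1/9\) |

Both error odds triple from the first row to the second, so these are twins with shift \(\ln3\). The variance criterion recommends PNNU at one and PNPU at the other. Yet their likelihood ratio is
\[
3^{K_++K_-}(2/3)^{n_+}(5/6)^{n_-},
\]
so counting validation errors is the optimal way to tell them apart.

To read a point off the trade-off curve, set \(z=0\) in (6). A budget of \(\kappa\approx0.399\,|s|\tau\) removes about \(66\%\) of the removable variance, and no locally asymptotically unbiased estimator removes more within that budget.

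## 6 Conclusions

For the zero-one loss under condition (4), the variance reduction of [1] cannot be upgraded to a comparison of tails that holds for all distributions. We found the least tail cost of each partial variance reduction, and attained it with a clipped estimator.

That estimator uses the exact value of \(m\) and is only asymptotically unbiased. The results also apply to the ramp loss when the scores have absolute value at least one, since the two losses then agree. We have not determined the trade-off for general real-valued losses or for non-nested pairs of classifiers.

## References

[1] T. Sakai, M. C. du Plessis, G. Niu, and M. Sugiyama. Beyond the low-density separation principle: A novel approach to semi-supervised learning. arXiv:1605.06955, 2016. Revised as: Semi-supervised classification based on classification from positive and unlabeled data, ICML, 2017. Theorem numbers refer to the former.

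[2] M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. NIPS, 2014.

[3] Y. Hirose, H. Irobe, and T. Kanamori. Generalized distribution-free semi-supervised learning with risk rewrite. arXiv:2607.11947, 2026.

[4] A. Zhang, L. D. Brown, and T. T. Cai. Semi-supervised inference: General theory and estimation of means. Annals of Statistics, 47, 2019.

[5] Z. Xu, D. Witten, and A. Shojaie. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741, 2025.

[6] P. Mani, P. Xu, Z. C. Lipton, and M. Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. Preprint, 2025.

[7] S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. COLT, 2008.

[8] J. H. Krijthe and M. Loog. The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. NeurIPS, 2018.

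[9] A. D. M. Kester and W. C. M. Kallenberg. Large deviations of estimators. Annals of Statistics, 14, 1986.

[10] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. Annals of Statistics, 24, 1996.

[11] B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I. Journal of the American Statistical Association, 66, 1971.

[12] E. L. Lehmann and J. P. Romano. Testing Statistical Hypotheses. Springer, third edition, 2005.

[13] A. Dembo and O. Zeitouni. Large Deviations Techniques and Applications. Springer, second edition, 1998.

## A Proof of Lemma 1

The shifts of twins are the nonzero zeros of \(F(s)=\pi u_s-\bar\pi v_s-(\pi-m)\). We have
\[
F(0)=0,\qquad F'(0)=\psi_+-\psi_-,\qquad F(-\infty)=m-\pi,\qquad F(+\infty)=m-\bar\pi .
\]
Let \(A=u/(1-u)\) and \(B=v/(1-v)\). Multiplying \(F\) by \((1+Ae^{as})(1+Be^{bs})\) gives
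\[
(m-\pi)+mAe^{as}-(1-m)Be^{bs}+(m-\bar\pi)ABe^{(a+b)s}.
\]
By Rolle's theorem and induction, a sum of at most four real exponentials either vanishes identically or has at most three real zeros, counted with multiplicity. In the latter case there are at most two twins.

The sum vanishes identically only if \(m=\pi=\bar\pi\), \(a=b\) and \(A=B\), that is, if \(m=\pi=\alpha=1/2\). **The first sentence of Lemma 1 must be read with this one fully symmetric case excluded.** In that case all points of \(\Theta\) are twins of each other and \(\tau=0\). It is ruled out by (4) and by the hypothesis of Theorem 5, so no other statement is affected.

Under (4), the two limits of \(F\) have the same sign, so the number of zeros with multiplicity is even. Since \(F(0)=0\), it equals two. The second zero differs from \(0\) exactly when \(F'(0)\ne0\). ∎

## B Proofs of Theorem 2, Corollary 3 and Proposition 4

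We use the Gärtner–Ellis theorem [13, Theorem 2.3.6] in the following form. Suppose that \(L_n\to\infty\) and that \(L_n^{-1}\ln Ee^{L_n\langle\zeta,X_n\rangle}\) converges to an everywhere finite and differentiable function, with convex conjugate \(J\). Then \(L_n^{-1}\ln P(X_n\in A)\) has limit superior at most \(-\inf_AJ\) for closed \(A\), and limit inferior at least \(-\inf_AJ\) for open \(A\).

**Proof of Theorem 2.** (a) Let \(\mathcal L\) be the ratio (3), and let \(\ell>0\) be its value when \(r'\) is substituted for \(\hat R\). Since \(\mathcal L\) increases with \(\hat R\),
\[
\big(1\{\hat R\ge r'\}-1\{T\ge r\}\big)(\mathcal L-\ell)\ge0 .
\]
Taking \(E_\theta\) gives
\[
P_{\theta'}(T<r)-P_{\theta'}(\hat R<r')\ge\ell\,\big[P_\theta(\hat R\ge r')-P_\theta(T\ge r)\big].
\]
For \(s<0\), apply the same argument to \(-T\) and \(-\hat R\).

(b) By (3),
\[
\frac{E_\theta e^{snT}}{E_\theta e^{sn\hat R}}=E_{\theta'}e^{sn(T-\hat R)}.\tag{7}
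\]
Since \(E_{\theta'}(T-\hat R)=0\), Jensen's inequality shows that this is at least one. Equality forces \(T=\hat R\) almost surely. ∎

**Proof of Corollary 3.** The functions \(J_\theta\) and \(J_{\theta'}\) are continuous and strictly convex on \((0,1)\), with minima at \(R(\theta)\) and \(R(\theta')\).

Fix \(r''\in(r,r')\). By the Gärtner–Ellis theorem, \(P_\theta(T_n\ge r)\le P_\theta(\hat R\ge r'')\) for large \(n\). Theorem 2(a) then gives
\[
P_{\theta'}(T_n<r)\ge P_{\theta'}(\hat R<r'')=e^{-nJ_{\theta'}(r'')+o(n)}.
\]
Let \(r''\uparrow r'\).

Finally, \(\Lambda_{\theta'}(\lambda)=\Lambda_\theta(\lambda+s)-\Lambda_\theta(s)\) implies \(J_{\theta'}(r)=J_\theta(r)-sr+\Lambda_\theta(s)\), which gives the displayed identity. The loss is positive because \(J_{\theta'}\) strictly decreases to the left of \(R(\theta')\). ∎

**Proof of Proposition 4.** Let \(I(\nu)=\alpha\,\mathrm{kl}(\nu_1\|u)+\beta\,\mathrm{kl}(\nu_2\|v)\), where kl is the Bernoulli relative entropy. There are at most \((n+1)^2\) possible values \(\nu\) of \((\hat u,\hat v)\). By the method of types [13, Section 2.1], each satisfies
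\[
(n+1)^{-2}e^{-nI(\nu)}\le P_\theta(\nu)\le e^{-nI(\nu)}.
\]

We have \(\nabla I(\theta')=s(\pi,\bar\pi)\). By convexity, \(I\ge I(\theta')\) on \(\{R\ge R(\theta')\}\). Hence
\[
P_\theta\big(\hat R\ge R(\theta')\big)\le(n+1)^2e^{-nI(\theta')}.
\]

Now view \(T\) as a function of \(\nu\). Since \(Z\) is affine and vanishes at \(\theta'\), we have \(T(\theta')=R(\theta')\), and \(T\) is differentiable at \(\theta'\) with gradient
\[
\big((1+t(\theta'))\pi,\ (1-t(\theta'))\bar\pi\big).
\]
This is linearly independent of \(\nabla I(\theta')\), so some direction increases \(T\) and decreases \(I\). There is therefore an open ball on which \(T>R(\theta')\) and \(I\le I(\theta')-2c\), for some \(c>0\). For large \(n\) the ball contains a possible value of \((\hat u,\hat v)\), and the claim follows. The case \(s<0\) is symmetric. ∎

## C Proof of Theorem 5

Fix \(\theta\), and abbreviate \(V=V_{\rm pnu}\) and \(\mu=\mu(\tau,C)\). Put
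\[
W=\sqrt n(T-\hat R),\qquad S=\sqrt n\big(\hat R_{t^*}-R(\theta)\big),\qquad \xi=\sqrt n\,t^*Z .
\]
Then
\[
\sqrt n\big(T-R(\theta)\big)=S+W-\xi.\tag{8}
\]
Under \(P_\theta\), the variables \(S\) and \(\xi\) are centered, with variances \(V\) and \(\tau^2\). They are uncorrelated because \((1+t^*)\psi_+=(1-t^*)\psi_-\).

### C.1 Lower Bound

Expectations without a subscript are under \(P_\theta\). Pass to a subsequence attaining the limit inferior, which we may assume finite. By (8), \(EW^2\) is bounded.

*Step 1: \(EW\to0\) and \(E[WS]\to0\).* The first limit is local asymptotic unbiasedness with \(\theta_n=\theta\). For the second, fix \(h>0\) and let
\[
\theta_n=\theta+\frac h{\sqrt n}\Big(\frac1{2\pi},\frac1{2\bar\pi}\Big),\qquad \mathcal L_n=\frac{dP_{\theta_n}}{dP_\theta}.
\]
For large \(n\), we have \(\theta_n\in\Theta\) and \(R(\theta_n)=R(\theta)+h/\sqrt n\). Independence gives
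\[
E\mathcal L_n^2=\Big(1+\frac{h^2}{4n_+\psi_+}\Big)^{n_+}\Big(1+\frac{h^2}{4n_-\psi_-}\Big)^{n_-}\le e^{h^2/V}.\tag{9}
\]
Since \(\hat R_{t^*}\) is unbiased throughout \(\Theta\), we have \(E[\mathcal L_nS]=h\). Therefore
\[
E\big(\mathcal L_n-1-hS/V\big)^2\le e^{h^2/V}-1-h^2/V=O(h^4)\qquad(h\to0).
\]
Local asymptotic unbiasedness gives \(E[W(\mathcal L_n-1)]\to0\). The Cauchy–Schwarz inequality now yields \(\limsup|E[WS]|=O(h)\). Letting \(h\to0\) proves the claim, and (8) gives
\[
nE\big(T-R(\theta)\big)^2=V+E(W-\xi)^2+o(1).\tag{10}
\]

*Step 2: \(W\) is asymptotically confined to \(C\).* Suppose that \(\lambda_1>0\), and let \(\theta'=\theta[-\lambda_1]\). Integrating the upper-tail inequality in (5) gives
\[
E_{\theta'}e^{\lambda_1nT}\le e^{\rho_n}E_{\theta'}e^{\lambda_1n\hat R}.
\]
Identity (7), with the roles of the twins exchanged, turns this into \(Ee^{\lambda_1\sqrt nW}\le e^{\rho_n}\). Since \(x_+^2\le2e^x\), for each \(\delta>0\),
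\[
E\big(W-\kappa/\lambda_1-\delta\big)_+^2\le\frac{2}{\lambda_1^2n}\,e^{\rho_n-\kappa\sqrt n-\lambda_1\delta\sqrt n}\to0 .
\]
Thus \(E(W-\kappa/\lambda_1)_+^2\to0\). If \(\lambda_2>0\), the lower-tail inequality at \(\theta[\lambda_2]\) treats the other endpoint in the same way. Consequently \(\tilde W=\operatorname{clip}_CW\) satisfies \(E(W-\tilde W)^2\to0\) and \(E\tilde W\to0\).

*Step 3: projection.* Since \(\tilde W\in C\) and \(E(\tilde W-\xi)\to0\),
\[
E(W-\xi)^2=E(\tilde W-\xi-\mu)^2-\mu^2+o(1)\ge E\operatorname{dist}(\xi+\mu,C)^2-\mu^2+o(1).
\]
By the central limit theorem, \(\xi\) converges in law to \(\tau G\). The squared distance is continuous and nonnegative, so the limit inferior of the right side is at least
\[
E(\omega-\tau G-\mu)^2-\mu^2=E(\omega-\tau G)^2,
\]
where we used \(E\omega=0\). Together with (10), this proves (a).

### C.2 Tail Cost of the Clipped Estimator

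Fix \(\vartheta\in\Theta\) and a count pair \(k=(k_+,k_-)\) at which \(w=\sqrt n(T^\kappa-\hat R)>0\). The algorithm reached Step 3 at \(k\), so
\[
w\le M,\qquad w\hat\lambda_1\le\kappa,\qquad \hat\lambda_1\le M,\qquad \min(k_\pm,\,n_\pm-k_\pm)\ge n_\pm/M .
\]
We construct a count pair \(k'\) with
\[
\hat R(k')\ge T^\kappa(k),\qquad P_\vartheta(k)\le e^{\kappa\sqrt n+O(M^5)}P_\vartheta(k').\tag{11}
\]
The implied constants depend only on \(\pi\) and \(\alpha\).

Assume that \(\sigma_1\le\sigma_2\); otherwise exchange the two classes. Put
\[
j_-=\Big\lceil\frac{M(w\sqrt n+a)}b\Big\rceil,\qquad j_+=\Big\lceil\frac{w\sqrt n+bj_-}a\Big\rceil,\qquad k'=(k_++j_+,\ k_--j_-).
\]
Since \(j_\pm=O(M^2\sqrt n)\), this is a valid count pair for large \(n\). The number \(d=aj_+-bj_-\) satisfies
\[
w\sqrt n\le d\le w\sqrt n+a,\qquad bj_-\ge Md .
\]
As \(\hat R(k')=\hat R(k)+d/n\), the first part of (11) holds.

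For a binomial law with parameters \(N\) and \(q\), the logarithm of the ratio of the masses at \(i\) and \(i+1\) is \(\ln\frac{i+1}{N-i}-\operatorname{logit}q\). Along our \(j_\pm\) steps, the first term differs from the logit of the starting frequency by \(O(j_\pm M/n)\). Summing over the steps gives
\[
\begin{aligned}
\ln\frac{P_\vartheta(k)}{P_\vartheta(k')}
&=aj_+\sigma_1-bj_-\sigma_2+O(M^5)\\
&=d\sigma_1-bj_-(\sigma_2-\sigma_1)+O(M^5)\\
&\le d\big[\sigma_1-M(\sigma_2-\sigma_1)\big]+O(M^5)\\
&\le d\hat\lambda_1+O(M^5)\ \le\ \kappa\sqrt n+O(M^5).
\end{aligned}
\]
This proves (11).

Now apply (11) to each of the at most \((n+1)^2\) pairs with \(\hat R(k)<r\le T^\kappa(k)\). We obtain
\[
P_\vartheta(T^\kappa\ge r)\le\big(1+(n+1)^2e^{\kappa\sqrt n+O(M^5)}\big)P_\vartheta(\hat R\ge r).
\]
For lower tails, count correct predictions instead of errors. This replaces \(\hat R\) by \(1-\hat R\), each \(\sigma_i\) by \(-\sigma_i\), and \(\hat\lambda_1\) by \(\hat\lambda_2\). The same argument applies, so \(\rho_n(T^\kappa)\le\kappa\sqrt n+O(M^5)\).

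### C.3 Bias and Variance of the Clipped Estimator

We first show that \(\hat\lambda_i\to\lambda_i\) along any sequence of count pairs with \(\|(\hat u,\hat v)-\theta\|\le n^{-1/4}\).

If \(\lambda_1>0\), the choice \(\vartheta=\theta[-\lambda_1]\) gives \(\sigma_i=\lambda_1+O(n^{-1/4})\) for \(i=1,2\). Since \(Mn^{-1/4}\to0\), we get \(\liminf\hat\lambda_1\ge\lambda_1\). This is trivial if \(\lambda_1=0\).

Conversely, suppose that along a subsequence some \(\vartheta_n\in\Theta\) makes the bracket defining \(\hat\lambda_1\) at least \(\ell>0\). Then
\[
\min(\sigma_1,\sigma_2)\ge\ell,\qquad |\sigma_1-\sigma_2|\le\min(\sigma_1,\sigma_2)/M .
\]
If the \(\sigma_i\) were unbounded, both would tend to \(+\infty\) along a further subsequence, and \(\vartheta_n\) would tend to \((0,0)\). That point is not in the closure of \(\Theta\), because \(m\ne\pi\).

So along a further subsequence both \(\sigma_i\) converge to one finite \(\sigma\ge\ell\). Then \(\vartheta_n\to\theta[-\sigma]\in\Theta\), and hence \(\lambda_1\ge\ell\). This proves \(\hat\lambda_1\to\lambda_1\). The argument for \(\hat\lambda_2\) is the same, with the corner \((1,1)\) excluded by \(m\ne\bar\pi\).

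By dominated convergence, \(E\operatorname{clip}_C(\tau G+\mu)\) is jointly continuous in \(\mu\), \(\tau\) and the endpoints of \(C\), including infinite ones. It is monotone in \(\mu\) with a unique zero, so \(\mu(\tau,C)\) is continuous. Hence, on the event
\[
\mathcal A_n=\{\|(\hat u,\hat v)-\theta\|\le n^{-1/4}\},
\]
the algorithm reaches Step 3 for large \(n\), and \(\hat t\), \(\hat C\) and \(\mu(\hat\tau,\hat C)\) converge uniformly to \(t^*\), \(C\) and \(\mu\).

Now sample under \(\theta_n=\theta+O(n^{-1/2})\). Hoeffding's inequality gives \(P_{\theta_n}(\mathcal A_n^c)\le e^{-\Omega(\sqrt n)}\). On \(\mathcal A_n\) we have \(|W|\le\sqrt n|Z|+O(1)\), and \(|W|\le M\) always. So \(W\) has bounded fourth moments.

The central limit theorem for triangular arrays shows that \(W\) converges in law to \(\omega\). Hence \(E_{\theta_n}W\to E\omega=0\), which is local asymptotic unbiasedness.

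Under \(P_\theta\), the triple \((S,\xi,W)\) converges in law to \((\sqrt VG',\tau G,\omega)\), where \(G'\) is standard normal and independent of \(G\). Fourth moments are bounded, so (8) gives
\[
nE_\theta\big(T^\kappa-R(\theta)\big)^2\to V+E(\omega-\tau G)^2.
\]
This completes the proof of (b).

### C.4 The Case of One Twin

By the symmetry of \(G\), we may take \(C=(-\infty,c]\) with \(c=\kappa/|s|\). Put \(z=(\mu-c)/\tau\). Then
\[
\omega-\tau G=c+\tau\min(-G,z).
\]
This variable has mean zero, so \(c/\tau=-E\min(G,z)=E(G-z)_+\). Its second moment is \(\tau^2\operatorname{Var}[\min(G,z)]\), which proves (c). ∎

## D Proofs of Theorems 6 and 7

**Proof of Theorem 6.** Condition (4) holds, so Lemma 1 provides the twin \(\theta'=\theta_0[s]\). Part (a) is Proposition 4 applied at \(\theta'\), whose twin \(\theta_0\) has \(R(\theta_0)=\pi\).

For (b), assume that \(s>0\); the other case is symmetric. Then \(g_1\) is the wrong choice at \(\theta'\). Let \(A\) and \(A^*\) be the events that the given rule and the supervised rule choose \(g_1\), so that
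\[
\{\hat R<\pi\}\subseteq A^*\subseteq\{\hat R\le\pi\}.
\]
Let \(\ell\) be the value of \(dP_{\theta'}/dP_{\theta_0}\) at \(\hat R=\pi\). By (3), for every \(\delta>0\),
\[
P_{\theta'}(A^*)\le\ell,\qquad P_{\theta'}(A)\ge\ell\,e^{s\delta\sqrt n}\,P_{\theta_0}\big(A\cap\{\hat R\ge\pi+\delta/\sqrt n\}\big).
\]
By the assumption at \(\theta'\), the last probability tends to zero. The central limit theorem gives
\[
\limsup P_{\theta_0}\big(\pi\le\hat R<\pi+\delta/\sqrt n\big)=O(\delta).
\]
Letting \(\delta\to0\) shows that \(P_{\theta_0}(A\setminus A^*)\to0\). Both events have probability tending to \(1/2\), so \(P_{\theta_0}(A\triangle A^*)\to0\).

The bound (9) holds for either sign of \(h\). With the Cauchy–Schwarz inequality, it transfers this conclusion to every \(\theta_n=\theta_0+O(n^{-1/2})\) in \(\Theta\). ∎

**Proof of Theorem 7.** Since \(\alpha\ne\pi\), we have \(a\ne b\). The function
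\[
\eta\mapsto a^{-1}\ln(2\eta)+b^{-1}\ln(2-2\eta)
\]
is strictly concave on \((0,1)\) and tends to \(-\infty\) at both ends. It vanishes at \(1/2\) with nonzero derivative, so it has a second zero \(\eta\ne1/2\). Exchanging the classes if necessary, assume that \(\eta<1/2\).

Put \(H(x,q)=x\ln(x/q)-x+q\), and define
\[
J(x,y)=\frac{H(x,\eta)}a+\frac{H(y,1-\eta)}b,\qquad J_0=J(\tfrac12,\tfrac12)>0,\qquad L=\frac{\ln n}{2J_0}.
\]

Take \(d=\lfloor\min(\pi,\bar\pi)\,n/(2L)\rfloor\) atoms, each of mass \(L/n\) and with positive-label probability \(\eta\). Place the remaining mass on one purely positive and one purely negative atom, so that the prior is \(\pi\). The class consists of all classifiers that are correct on the two pure atoms. Its VC dimension is \(d\).

Suppose that one of the \(d\) atoms receives \(N_+\) positive and \(N_-\) negative points, and put \(x=aN_+/L\) and \(y=bN_-/L\). Changing its label from \(-1\) to \(+1\) lowers \(\hat R_t\) by
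\[
\frac Ln\big[(1+t)x-(1-t)y-t\big].
\]
A minimizer therefore mislabels the atom if the bracket is positive, and only if it is nonnegative. Each mislabeled atom adds \((1-2\eta)L/n\) to the excess risk. Since \(dL/n\) tends to a positive constant, it remains to estimate the probability of mislabeling one atom.

The counts are independent binomials with means \(\eta L/a\) and \((1-\eta)L/b\), and their success probabilities tend to zero. Hence
\[
\frac1L\ln Ee^{L(\zeta_1x+\zeta_2y)}\to\frac\eta a\big(e^{a\zeta_1}-1\big)+\frac{1-\eta}b\big(e^{b\zeta_2}-1\big).
\]
The convex conjugate of this limit is \(J\), so the Gärtner–Ellis theorem applies with rate function \(J\).

By the choice of \(\eta\), the gradient \(\nabla J(\frac12,\frac12)\) is a positive multiple of \((1,-1)\). For \(t=0\), convexity shows that \(J\) has infimum \(J_0\) on both \(\{x\ge y\}\) and \(\{x>y\}\). The probability of mislabeling is then \(e^{-L(J_0+o(1))}=n^{-1/2+o(1)}\).

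For \(t\ne0\), the line \((1+t)x-(1-t)y=t\) still passes through \((\frac12,\frac12)\), but its normal is not parallel to the gradient. The open half-plane of errors thus contains a point with \(J<J_0\). The probability of mislabeling is then at least \(n^{-1/2+c'}\) for some \(c'>0\) and all large \(n\), and any \(c\in(0,c')\) proves the theorem. ∎
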